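\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde{\Lambda}}

\title{A Short Stability Proof for the Orthogonal Basis Approach\\
to Formation Shape Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the stability theorems for the 3D
formation controller of Liu and de Queiroz. The setting is theirs:
single-integrator agents, an acyclic leader-follower graph in which every agent
after the third senses three earlier ones, a desired formation made of
non-degenerate tetrahedrons, and arbitrary positive gains. We work with
positions instead of projection errors. Each agent then obeys a linear
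differential equation, and one inequality yields both global asymptotic
stability (Lyapunov stability together with global attractivity) and local
exponential stability. The proof also shows that every solution converges
exponentially to a rotated and translated copy of the desired formation, with an
exponent that does not depend on the initial positions.

\medskip\noindent
\textit{Key words:} Formation Control; Orthogonal Basis; Directed Graph;
Exponential Convergence.
\end{abstract}

\section{Introduction}

A team of mobile agents can form a prescribed shape without a common coordinate
frame by regulating some of its mutual distances \citep{krick,oh}. Distances do
not distinguish a shape from its mirror image, however, and a minimal set of
distances may also allow parts of the shape to flip. Controllers that use only
distances therefore typically come with local guarantees.

Several remedies are available in the plane. In \citet{mou}, each follower was
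steered to a target point computed from its neighbors. In \citet{anderson},
signed areas were added to the distance constraints for three and four agents,
and in \citet{liu21} this was carried over to directed formations of any size,
under conditions on the triangles and the gains. In \citet{li}, a linear law
based on angles was shown to converge exponentially to the desired shape, up to
scale, when two agents are held at distinct points.

In three dimensions, \citet{liu20} let each agent regulate its projections onto
orthogonal vectors built from its neighbors. Their main theorem states that the
zero of the projection errors is globally asymptotically stable and that the
desired shape is reached from all initial positions. A second theorem adds local
exponential stability. Their argument differentiates the projection errors,
treats three kinds of follower in separate lemmas, and joins the pieces by
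input-to-state stability (ISS). Two congruency lemmas, proved with dihedral
angles, Heron's formula and Cayley--Menger determinants, lead from projections
back to shapes, and the second theorem needs a separate linearization. We know
of no other proof for this controller. A later 3D design based on bispherical
coordinates \citep{mirza} is also analyzed as a cascade of error systems, and
its guarantee is almost global.

In this paper, we prove both theorems of \citet{liu20} under their hypotheses,
which are recalled in Section~\ref{sec:problem}. The key observation is that,
once two unit vectors are known to be constant, the input of each agent is
\emph{affine in its own position} and polynomial in the positions of the earlier
agents. This gives one inequality, valid for all followers. Integrating it gives
convergence, and applying it at time zero then gives stability. We never
differentiate a projection error, and we need no congruency lemma, cascade
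theorem or linearization theorem. The proof also closes a gap, since the ISS
property asserted in the original argument does not hold (Remark~\ref{rmk:iss}).

The controller, the agent-by-agent induction and the constancy of the two unit
vectors are due to \citet{liu20}. The last of these is their Lemma~6, which we
reprove. (All references to that paper are to its arXiv version.) Position
errors relative to a copy of the target fixed by the leading agents were used
for other control laws in \citet{trinh} and \citet{li}. The principle that an
integrable perturbation of linear growth preserves convergence is classical in
the theory of cascades; see \citet{panteley}.

\section{Background Material}

We write $[x_1,\ldots,x_m]$ for the column vector obtained by stacking its
entries, and $(v_1,\ldots,v_m)$ for the matrix with columns $v_1,\ldots,v_m$.
The norm $\|\cdot\|$ is Euclidean for vectors and induced for matrices.

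\subsection{Graph Theory}

Let $G$ be a directed graph on $\{1,\ldots,N\}$. Vertex $i$ is a \emph{neighbor}
of $l$ if $G$ has an edge from $l$ to $i$. A \emph{framework} $F=(G,p)$ consists
of $G$ and a \emph{configuration} $p=[p_1,\ldots,p_N]$ with $p_l\in\R^3$. We set
$p_{li}=p_i-p_l$.

\subsection{Strong Congruency}

A \emph{rigid motion} is a map $x\mapsto\mathcal{R}x+d$ with
$\mathcal{R}\in SO(3)$ and $d\in\R^3$. Two frameworks on $G$ are \emph{strongly
congruent} if a rigid motion carries one onto the other. They then have the same
pairwise distances and the same signed volumes. The frameworks strongly
congruent to $F$ form the set $\mathrm{SCgt}^3(F)$.

\subsection{Stability Results}\label{sec:stab}

We use the usual definitions \citep{khalil} for an error vector $\xi$ evaluated
along the solutions of a system. The value $\xi=0$ is \emph{stable} if for each
$\varepsilon>0$ there is a $\delta>0$ such that $\|\xi(0)\|\le\delta$ implies
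$\|\xi(t)\|\le\varepsilon$ for all $t\ge0$. It is \emph{globally asymptotically
stable} (GAS) if, in addition, $\xi(t)\to0$ along every solution. It is
\emph{locally exponentially stable} (LES) with rate $\gamma>0$ if there are
$\delta,C>0$ such that $\|\xi(0)\|\le\delta$ implies
$\|\xi(t)\|\le C\|\xi(0)\|\exp(-\gamma t)$ for all $t\ge0$.

Apart from uniqueness for smooth differential equations and global existence and
uniqueness for linear ones, our only tool is Gronwall's inequality in the
following form. Let $w\ge0$ be locally absolutely continuous, let $g\ge0$
satisfy $\int_0^\infty g\le I$, and suppose that $\dot w\le(g-\sigma)w+g$ almost
everywhere, with $\sigma$ constant. Multiplying by $\exp(\sigma t-\int_0^t g)$
and integrating gives
\begin{equation}\label{gronwall}
w(t)\le\exp(I)\Big(\exp(-\sigma t)\,w(0)
+\int_0^t\exp(-\sigma(t-\tau))\,g(\tau)\,d\tau\Big).
\end{equation}

\section{Problem Statement}\label{sec:problem}

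Consider $N\ge4$ agents with dynamics
\begin{equation}\label{model}
\dot p_l=u_l,\qquad l=1,\ldots,N,
\end{equation}
and sensing graph $G$. Agent 1 has no neighbor, agent 2 has the neighbor 1, and
agent 3 has the neighbors 1 and 2. Each agent $l\ge4$ has three neighbors, which
we always denote by $i<j<k$, and $k<l$. For $l=2,3$ we put $i=1$.

The desired framework is $F^*=(G,p^*)$, and an asterisk on any quantity means
its value at $p^*$. We assume that the tetrahedron $p_i^*,p_j^*,p_k^*,p_l^*$ has
nonzero volume for each $l\ge4$. The case $l=4$ shows that $p_1^*,p_2^*,p_3^*$
are not collinear. The objective is that $F(t)=(G,p(t))$ approach
$\mathrm{SCgt}^3(F^*)$ as $t\to\infty$.

\section{Orthogonal Basis}

We recall the construction of \citet{liu20} in matrix form. Let
\[
n_2=\frac{p_{21}}{\|p_{21}\|},\qquad
n_{123}=\frac{p_{31}\times p_{32}}{\|p_{31}\times p_{32}\|},\qquad
n_{ijk}=p_{ki}\times p_{kj}\quad\text{if }(i,j,k)\ne(1,2,3).
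\]
If $p_{21}=0$, then $n_2$ may be any unit vector. If $p_{31}\times p_{32}=0$,
then $n_{123}$ may be any unit vector orthogonal to $p_{31}$ and $p_{32}$. Define
\[
B_2=n_2,\qquad
B_3=(p_{21},\ n_{123}\times p_{21}),\qquad
B_l=(p_{ji},\ n_{ijk}\times p_{ji},\ n_{ijk})\quad(l\ge4).
\]
Each $B_l$ has mutually orthogonal columns, and by our assumption on $F^*$ no
column of $B_l^*$ is zero. The \emph{projection variables} of agent $l$ are
\[
\Lambda_l=B_l\T p_{li}.
\]
Their entries are named $\Lambda_2=\zeta_2$, $\Lambda_3=[\zeta_3,\varphi_3]$ and
$\Lambda_l=[\zeta_l,\varphi_l,\vartheta_l]$ for $l\ge4$. Since
$p_{21}\times p_{31}=p_{31}\times p_{32}$, every configuration satisfies
\begin{equation}\label{positive}
\zeta_2=\|p_{21}\|,\qquad \varphi_3=\|p_{31}\times p_{32}\|.
\end{equation}
In particular, $\zeta_2^*>0$ and $\varphi_3^*>0$.

\section{Formation Controller}

\subsection{Error Variables}

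The \emph{projection errors} are $\tL_l=\Lambda_l-\Lambda_l^*$ and
$\tL=[\tL_2,\ldots,\tL_N]$. For the analysis we also use the \emph{position
errors}
\[
e_l=p_l-p_l^*,\qquad z_l=[e_1,\ldots,e_l],\qquad e=z_N.
\]

\subsection{Control Law}

Let $K_2=\mu_2$, $K_3=\operatorname{diag}(\mu_3,\nu_3)$ and
$K_l=\operatorname{diag}(\mu_l,\nu_l,\lambda_l)$ for $l\ge4$, with arbitrary
positive gains. Because $p_{li}-p_{lj}=p_{ji}$, the law in equation~(23) of
\citet{liu20} reads
\begin{equation}\label{control}
u_1=0,\qquad u_l=B_lK_l\tL_l\quad(l\ge2).
\end{equation}
The matrices $K_l(B_l^*)\T B_l^*$, $2\le l\le N$, are diagonal with positive
diagonal entries. We let $\sigma>0$ be the smallest of these entries.

The law is discontinuous where agents $1,2,3$ are collinear. By a
\emph{solution} we mean a locally absolutely continuous curve, on a maximal
interval $[0,T)$, that satisfies \eqref{model} and \eqref{control} almost
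everywhere for some admissible choice of $n_2$ and $n_{123}$. A collinear start
admits several solutions, and our results hold for all of them.

\subsection{Preliminary Analysis}

Two lemmas precede the main results. The first fixes the orientation of the
formation.

\begin{lemma}\label{lem:frame}
There is a solution from every initial configuration, and every solution is
defined on $[0,\infty)$. For $t>0$, agents $1,2,3$ are not collinear, and $n_2$
and $n_{123}$ are constant.
\end{lemma}

\begin{proof}
Choose right-handed Cartesian coordinates in which, initially,
\[
p_1=0,\qquad p_2=[x,0,0],\qquad p_3=[s,y,0],\qquad x,y\ge0.
\]
At any configuration of this form with $x,y>0$, we have $n_2=[-1,0,0]$,
$n_{123}=[0,0,1]$ and $[\zeta_2,\zeta_3,\varphi_3]=[x,xs,xy]$. There
\eqref{control} becomes
\begin{equation}\label{three}
\dot x=\mu_2(\zeta_2^*-x),\qquad
\dot s=\mu_3x(\zeta_3^*-xs),\qquad
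\dot y=\nu_3x(\varphi_3^*-xy),
\end{equation}
and the other velocity components of the three agents vanish. Solved in order,
these equations are linear, so their solution exists for all $t\ge0$. Since
$\zeta_2^*,\varphi_3^*>0$, variation of constants gives $x>0$, and then $y>0$,
for $t>0$. Thus \eqref{three} is a closed-loop motion of agents $1,2,3$ with the
stated properties.

Now take any solution. The input $u_2$ is smooth where $p_2\ne p_1$, and $u_3$
is smooth where the three agents are not collinear. By uniqueness, agent 2
follows \eqref{three}, in suitable coordinates, from any instant at which
$p_2\ne p_1$. Likewise, all three agents do so from any instant at which they
are not collinear. It suffices to find such instants arbitrarily close to $0$.
Agent 2 cannot stay at $p_1$ during an interval, because there
$\|u_2\|=\mu_2\zeta_2^*>0$. Hence it lies on a fixed open ray from $p_1$ for all
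$t>0$. Agent 3 cannot stay on the line of this ray during an interval, because
there $\varphi_3=0$, and so $u_3$ has a component of length
$\nu_3\varphi_3^*\|p_{21}\|>0$ normal to the line.

Finally, for $l\ge4$ the matrix $B_l$ does not involve $p_l$. Given the motion
of the earlier agents and the constant value of $n_{123}$, the equation
$\dot p_l=B_lK_l(B_l\T(p_i-p_l)-\Lambda_l^*)$ is linear in $p_l$ with
coefficients continuous on $[0,\infty)$. It therefore has a unique solution on
$[0,\infty)$.
\end{proof}

Call a configuration \emph{aligned} if agents $1,2,3$ are not collinear and
\[
p_1=p_1^*,\qquad n_2=n_2^*,\qquad n_{123}=n_{123}^*.
\]
Call a solution aligned if $p(t)$ is aligned for all $t>0$. Rotations preserve
inner products and commute with cross products, so a rigid motion maps solutions
to solutions and leaves $\tL$ unchanged. Along a solution, $p_1$ and the
orthonormal pair $n_2,n_{123}$ are constant for $t>0$ by Lemma~\ref{lem:frame}.
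Hence \emph{every solution becomes aligned after one fixed rigid motion}.

\begin{lemma}\label{lem:key}
For each $M>0$ there is an $L>0$ such that, for every $l\ge2$ and every aligned
configuration with $\|z_{l-1}\|\le M$, we have $\|u_l\|\le L\|\tL_l\|$ and
\begin{equation}\label{key}
e_l\T u_l\le\big(L\|z_{l-1}\|-\sigma\big)\|e_l\|^2+L\|z_{l-1}\|\,\|e_l\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z_{l-1}$. With $n_2$ and $n_{123}$ replaced by the constants $n_2^*$
and $n_{123}^*$, the matrix $B_l$ is a polynomial in $z$ that equals $B_l^*$ at
$z=0$. Substituting $p_{li}=p_{li}^*+e_i-e_l$ into \eqref{control} gives
\[
u_l=-A_l(z)e_l+b_l(z),\qquad
A_l=B_lK_lB_l\T,\qquad
b_l=B_lK_l\big(B_l\T(p_{li}^*+e_i)-\Lambda_l^*\big).
\]
Here $A_l$ and $b_l$ are polynomials in $z$, and $b_l(0)=0$. So there is an $L$
such that, for all $l$ and all $\|z\|\le M$,
\[
\|B_lK_l\|\le L,\qquad \|A_l(z)-A_l(0)\|\le L\|z\|,\qquad \|b_l(z)\|\le L\|z\|.
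\]
It remains to show that $e_l\T A_l(0)e_l\ge\sigma\|e_l\|^2$. Since
$A_l(0)B_l^*=B_l^*\,K_l(B_l^*)\T B_l^*$, the columns of $B_l^*$ are orthogonal
eigenvectors of $A_l(0)$ with eigenvalues at least $\sigma$. Moreover, $e_l$ lies
in their span. Indeed, alignment makes $e_2$ parallel to $n_2^*$ and $e_3$
orthogonal to $n_{123}^*$, while for $l\ge4$ the span is $\R^3$.
\end{proof}

\subsection{Main Results}

We now prove Theorems 1 and 2 of \citet{liu20}, with an explicit rate added to
each.

\begin{theorem}\label{thm:GAS}
Under the assumptions of Section~\ref{sec:problem} and for any positive gains,
the law \eqref{control} makes $\tL=0$ GAS, and $F(t)\to\mathrm{SCgt}^3(F^*)$
from every initial configuration. More precisely, each solution converges to a
single framework in $\mathrm{SCgt}^3(F^*)$, with error $O(\exp(-\gamma t))$ for
every $\gamma\in(0,\sigma)$.
\end{theorem}

\begin{proof}
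It suffices to consider aligned solutions. Fix $\gamma\in(0,\sigma)$.

\emph{Convergence.} Fix $R>0$. We show by induction on $l$ that there is a
$C_l>0$ such that all aligned solutions with $\|e(0)\|\le R$ satisfy
\begin{equation}\label{decay}
\|z_l(t)\|\le C_l\|e(0)\|\exp(-\gamma t),\qquad t\ge0.
\end{equation}
This holds for $l=1$ because $z_1=0$. Assume it for $l-1$, take $L$ from
Lemma~\ref{lem:key} with $M=C_{l-1}R$, and put $g=L\|z_{l-1}\|$. Then
$\int_0^\infty g\le LM/\gamma$. Dividing \eqref{key} by $\|e_l\|$ gives
\[
\frac{d}{dt}\|e_l\|\le(g-\sigma)\|e_l\|+g
\]
almost everywhere. (Where $e_l=0$, the function $\|e_l\|$ has a minimum, so its
derivative is zero if it exists.) By \eqref{gronwall},
\[
\|e_l(t)\|\le\exp\Big(\frac{LM}{\gamma}\Big)
\Big(1+\frac{LC_{l-1}}{\sigma-\gamma}\Big)\|e(0)\|\exp(-\gamma t),
\]
which completes the induction.

As $R$ is arbitrary, \eqref{decay} with $l=N$ shows that every aligned solution
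tends to $p^*$ at the stated rate. On aligned configurations $\tL$ is a
polynomial in $e$ that vanishes at $e=0$. Hence there is a constant $C(R)$ such
that $\|e(0)\|\le R$ implies
\begin{equation}\label{Ldecay}
\|\tL(t)\|\le C(R)\,\|e(0)\|\exp(-\gamma t),\qquad t>0.
\end{equation}
In particular, $\tL(t)\to0$ along every solution.

\emph{Stability.} We show by induction on $l$ that there are $\delta_l,c_l>0$
such that all aligned configurations with $\|\tL\|\le\delta_l$ satisfy
$\|z_l\|\le c_l\|\tL\|$. Again the case $l=1$ is trivial. Assume the claim for
$l-1$, take $L$ from Lemma~\ref{lem:key} with $M=1$, and choose
$\delta_l\le\delta_{l-1}$ with $c_{l-1}\delta_l\le\min\{1,\sigma/(2L)\}$. Then
\eqref{key} and the Cauchy--Schwarz inequality give
\[
\frac{\sigma}{2}\|e_l\|\le\|u_l\|+L\|z_{l-1}\|\le L(1+c_{l-1})\|\tL\|,
\]
which completes the induction.

Now let $\|\tL(0)\|\le\min\{\delta_N,\,1/c_N,\,\varphi_3^*/2\}$. Then
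$\varphi_3(0)>0$, so by \eqref{positive} agents $1,2,3$ are not collinear at
$t=0$. Thus $n_2$, $n_{123}$ and $\tL$ are continuous at $t=0$, and $p(0)$ is
aligned. It follows that $\|e(0)\|\le c_N\|\tL(0)\|\le1$, and \eqref{Ldecay}
gives
\begin{equation}\label{LES}
\|\tL(t)\|\le C(1)\,c_N\,\|\tL(0)\|\exp(-\gamma t),\qquad t\ge0.
\end{equation}
Therefore $\tL=0$ is stable.
\end{proof}

\begin{theorem}\label{thm:LES}
Under the same assumptions, $\tL=0$ is LES with any rate $\gamma\in(0,\sigma)$.
\end{theorem}

\begin{proof}
This is \eqref{LES}.
\end{proof}

\begin{rmk}\label{rmk:iss}
The proof of Theorem~1 in \citet{liu20} asserts that the $\tL_3$-subsystem is
ISS with input $\tilde\zeta_2=\zeta_2-\zeta_2^*$. To see that this fails, let
$0<\varepsilon<\zeta_2^*$ and start \eqref{three} at $x=\varepsilon$,
$s=\zeta_3^*/\varepsilon$, $y=\varphi_3^*/\varepsilon$. Then $\tL_3(0)=0$ and
$0<x<\zeta_2^*$ at all times, so $|\tilde\zeta_2|<\zeta_2^*$. ISS would bound
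$\tL_3$ independently of $\varepsilon$. However,
$\dot y\ge-\nu_3(\zeta_2^*)^2y$, and therefore
\[
\varphi_3(1)=x(1)y(1)\ge
\zeta_2^*\big(1-\exp(-\mu_2)\big)\exp\big(-\nu_3(\zeta_2^*)^2\big)
\frac{\varphi_3^*}{\varepsilon}\to\infty\qquad\text{as }\varepsilon\to0.
\]
For $N=4$ we can also place agent 4 so that $\tL_4(0)=0$, because $B_4$ is
invertible there. Then $\|\tL(0)\|<\zeta_2^*$ while $\|\tL(1)\|$ is arbitrarily
large. So GAS, as defined in Section~\ref{sec:stab}, cannot be strengthened to a
global class-$\mathcal{KL}$ bound $\|\tL(t)\|\le\beta(\|\tL(0)\|,t)$, and
\eqref{LES} cannot be made global. The cause is that bounded projection errors
allow unbounded positions. In terms of the position errors, \eqref{decay} is
uniform on bounded sets.
\end{rmk}

\section{Conclusion}

This paper gave a direct proof that the orthogonal basis controller is globally
asymptotically stable and locally exponentially stable, for any positive gains
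and any non-degenerate desired formation on a graph of the kind described in
Section~\ref{sec:problem}. The first three agents select a copy of the desired
formation. Relative to this copy, each agent follows a stable linear equation
perturbed by the errors of its predecessors. The resulting inequality
\eqref{key} gives both stability properties, and it shows that every solution
converges at any exponential rate below $\sigma$.

\end{document}
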